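# A Sharp Tail Threshold for Sub-Riemannian Schrödinger Bridges on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how heavy the tails of two distributions may be if a driftless system, with noise in its control channels, is to steer one to the other with finite energy. For noncompact marginals, Adu, Elamvazhuthi and Gharesifard assume Gaussian tails and Gaussian bounds on the transition density. We remove the second hypothesis and determine how far the first can be relaxed.

Consider smooth bracket-generating vector fields on $\mathbb R^d$ whose derivatives of orders $1,\dots,N$ are bounded, where $2\le N\le\infty$. We prove a doubly exponential lower bound on the transition density, with any rate above $a_*=\sigma+L/N$. Here $L$ is the Lipschitz constant of the fields at infinity, and $\sigma\le L$ is their exponential growth rate in the sub-Riemannian distance. No uniformity in the bracket condition is needed. Consequently, if the target has finite entropy and both densities have an exponential moment of order above $a_*$, then the Schrödinger bridge exists and its zero-noise limit points solve the optimal transport problem.

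Examples with two vector fields on $\mathbb R^3$ show that $a_*$ cannot be lowered and that, for $N=\infty$, a moment of order exactly $a_*$ is insufficient. In these examples the transport cost is finite, but the steering energy is infinite at every positive noise level.

## 1. Introduction

Motivated by the use of noise to regularize ensemble control, we ask whether a steering task of finite energy keeps finite energy once noise is added to the controls. The data are vector fields $g=(g_1,\dots,g_m)$ on $\mathbb R^d$ and probability measures $\mu_0,\mu_f$ with densities $\rho_0,\rho_f$. Let $d_{\rm SR}(x,y)$ be the least value of $\int|u|\,dt$ over trajectories of $\dot x=g(x)u$ from $x$ to $y$. The deterministic cost is
$$V_0:=\inf_{\gamma\in\Pi(\mu_0,\mu_f)}\int\tfrac12d_{\rm SR}^2\,d\gamma,\tag{1.1}$$
where $\Pi(\mu_0,\mu_f)$ is the set of couplings. The noisy system, in Stratonovich form, is
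$$dX_t=g(X_t)u_t\,dt+\sqrt\epsilon\,g(X_t)\circ dW_t,\qquad X_0\sim\mu_0.\tag{1.2}$$
Let $\mathrm R^\epsilon$ be its law on $[0,1]$ when $u=0$. The least energy $\frac12\mathbb E\int_0^1|u_t|^2dt$ that achieves $X_1\sim\mu_f$ is the value of the Schrödinger bridge problem
$$V_\epsilon:=\inf\{\epsilon D_{\rm KL}(\mathrm P\|\mathrm R^\epsilon):\ X_0\sim\mu_0,\ X_1\sim\mu_f\text{ under }\mathrm P\}.\tag{1.3}$$

Adu, Elamvazhuthi and Gharesifard [1] study (1.3) for bracket-generating fields with bounded derivatives of every positive order. They obtain existence of the bridge, convergence of the Sinkhorn iteration and the zero-noise limit. For noncompact marginals they make two further assumptions. The densities lie between two Gaussians in $q:=d_{\rm SR}(x_0,\cdot)$, and the transition density obeys global two-sided Gaussian bounds [1, Assumptions 1 and 4]. They present a quantitative hypothesis on the transition density as essential in this regime.

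Our first contribution is that the smoothness of the fields already supplies the needed estimate. Suppose that the fields are bracket generating and that their derivatives of orders $1,\dots,N$ are bounded, with $2\le N\le\infty$. Put
$$L:=\limsup_{|x|\to\infty}\max_{|u|=1}\Big\|\sum_iu_iDg_i(x)\Big\|,\qquad \sigma:=\limsup_{|x|\to\infty}\frac{\log(1+\|g(x)\|)}{q(x)},\qquad a_*:=\sigma+\frac LN.\tag{1.4}$$
Theorem 3.1 shows that, for fixed $t$ and every $a>a_*$, the transition density satisfies
$$p_t(x,y)\ge\exp\big(-Ce^{aq(x)}-Ce^{aq(y)}\big).$$
The brackets may degenerate arbitrarily fast at infinity. The three conclusions of [1] follow whenever $\rho_f$ has finite entropy and $e^{aq}$ is integrable under both marginals (Theorem 4.1). In particular, they do not require [1, Assumption 4].

Our second contribution is a family of examples showing that $a_*$ is the exact threshold over this class of fields (Theorem 5.1). In the setting of [1], where $N=\infty$, this has two concrete consequences.

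- The tail $e^{-cq^2}$ can be replaced by $e^{-cq^\beta}$ for every $\beta>1$, but not for $\beta=1$. For one pair of fields on $\mathbb R^3$, the densities $\rho_0\propto e^{-4q}$ and $\rho_f\propto e^{-5q/2}$ give $V_0<\infty$ and $V_\epsilon=\infty$ for all $\epsilon>0$.
- If the fields are also bounded and the target has finite entropy, every exponential moment guarantees existence, and no subexponential moment does.

The threshold is a worst case over the class, and a particular structure may allow heavier tails. We do not decide the endpoint $a=a_*$ for finite $N$, or the optimal threshold in dimension two.

Gaussian bounds for bounded, uniformly bracket-generating fields are due to Kusuoka and Stroock [11]. Without uniformity, the closest results we know are the density bounds of Bally [2] and the tube estimates of Bally, Caramellino and Pigato [3]. Like us, they chain short-time estimates along a path. Their constants depend on the ellipticity, or on the size of the first brackets, along the whole path. Our chain uses no nondegeneracy until it reaches a fixed compact set. It makes quantitative two familiar ideas: the proof of the support theorem through iterated integrals [7], and the propagation of positivity by the flow [4]. The passage from Theorem 3.1 to Theorem 4.1 uses standard arguments of entropic transport [5, 6, 16, 17].

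Section 2 fixes the assumptions and recalls known facts. Section 3 proves the lower bound, and Section 4 applies it to the bridge. Section 5 contains the examples.

## 2. Schrödinger Bridge Formulation

We work under two assumptions. For $N=\infty$ they are Assumptions 2 and 3 of [1].

**Assumption 1.** The fields $g_i$ are smooth. For some $N\in\{2,3,\dots,\infty\}$, their derivatives of each finite order $j$ with $1\le j\le N$ are bounded.

**Assumption 2.** $\operatorname{Lie}(g_1,\dots,g_m)(x)=\mathbb R^d$ for every $x$.

The distance $d_{\rm SR}$ is then finite and continuous. Grönwall's inequality gives
$$\log(1+|x|)\le C(1+q(x)).\tag{2.1}$$
Thus closed sub-Riemannian balls are compact, minimizing curves exist, and $q(x)\to\infty$ exactly when $|x|\to\infty$. Applying Grönwall's inequality to $\|g\|$ along minimizing curves from $x_0$ gives $\sigma\le L$.

Let $\mathbb P_x$ be the law of $dX=g(X)\circ dW$ started at $x$, and let $p_t(x,y)$ be its transition density. The process does not explode, because its Itô coefficients grow at most linearly. The endpoint law of $\mathrm R^\epsilon$ is
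$$r_\epsilon(dx,dy)=\rho_0(x)p_\epsilon(x,y)\,dx\,dy.$$
We use the following known results.

**(F1)** The kernel is smooth and positive for $t>0$ [8, 4]. As $t\to0$, $-t\log p_t\to\frac12d_{\rm SR}^2$ uniformly on compact sets [12, 15]. Hence, for compact $\mathcal K$ and $T>0$,
$$p_t\ge e^{-C/t}\quad\text{on }\mathcal K\times\mathcal K,\qquad0<t\le T.\tag{2.2}$$

**(F2)** One has $V_\epsilon=\epsilon\inf_{\gamma\in\Pi(\mu_0,\mu_f)}D_{\rm KL}(\gamma\|r_\epsilon)$. If this is finite, there is a unique minimizer $\gamma_\epsilon$. It is the only coupling of the form $\phi_0(x)\phi_f(y)r_\epsilon(dx,dy)$, and $\phi_0(X_0)\phi_f(X_1)\mathrm R^\epsilon$ is the unique solution of (1.3). See [14] and [16, Theorem 2.1], applied after restricting $r_\epsilon$ to $\{\rho_f(y)>0\}$.

**(F3)** In that case the bridge is the law of a weak solution of (1.2) with $\frac12\mathbb E\int_0^1|u_t|^2dt=V_\epsilon$ [13].

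## 3. A Lower Bound for the Transition Density

**Theorem 3.1.** *Under Assumptions 1 and 2, for every $a>a_*$ and $T>0$ there is $C$ such that*
$$-\log p_t(x,y)\le C\Big(e^{aq(x)}+e^{aq(y)}+\frac{1+q(x)^3+q(y)^3}{t}\Big)$$
*for all $x,y\in\mathbb R^d$ and $0<t\le T$.*

Two lemmas precede the proof. The first lets us treat the terminal point as a starting point. Define the multiplicative functional
$$J_t:=\exp\Big(\sum_i\int_0^t\operatorname{div}g_i(X_s)\circ dW_s^i\Big).$$

**Lemma 3.2.** *For $t>0$ and Borel $f\ge0$, we have $\int f(z)p_t(z,y)\,dz=\mathbb E_y[f(X_t)J_t]$ for almost every $y$.*

*Proof.* Cut off the fields outside a neighborhood of a closed ball $B$. The resulting equation generates a flow of diffeomorphisms $\Phi_s$. The reversed flow $\Psi_s=\Phi_{t-s}\circ\Phi_t^{-1}$ solves the same equation, driven by the Brownian motion $W_{t-s}-W_t$ [9, Chapter V, §2]. By Liouville's formula, $\det D\Psi_t(y)$ is the functional $J_t$ of the reversed solution started at $y$. For $\phi\ge0$, the substitution $z=\Psi_t(y)$ therefore gives
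$$\int f(z)\,\mathbb E_z[\phi(X_t);X_{[0,t]}\subset B]\,dz=\int\phi(y)\,\mathbb E_y[f(X_t)J_t;X_{[0,t]}\subset B]\,dy.$$
Let $B$ increase to $\mathbb R^d$. ∎

The second lemma says that the diffusion can imitate a short control to high order. It does not use Assumption 2.

**Lemma 3.3.** *Fix an integer $n$ with $2\le n\le N$. There are constants $c,\nu>0$, and $C_r$ for each $r\ge2$, with the following property. Suppose that*
$$M\ge1+\|g(y)\|,\qquad0<h\le1/M,\qquad0<\theta\le1,\qquad K\ge1,$$
*and that $y'$ is reached from $y$ by a horizontal curve of length at most $h$. Then*
$$\mathbb P_y\Big(|X_{h^2}-y'|\le h\big(M\theta+K(Mh)^n\big),\ \ J_{h^2}\ge e^{-Kh}\Big)\ge c\theta^\nu-C_rK^{-r}.$$

*Proof.* For a word $I=(i_1,\dots,i_j)$, let $f_I=g_{i_1}\cdots g_{i_j}\mathrm{Id}$. This is a sum of products of $j$ factors from $g$, carrying $j-1$ derivatives in total. Differentiated factors are bounded, so for $j\le n$,
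$$|f_I|\le C(1+\|g\|)^j,\qquad|Df_I|\le C(1+\|g\|)^{j-1}.\tag{3.1}$$
Let $S_t^I$ be the iterated Stratonovich integral of $W$ with $i_1$ innermost. Iterating the chain rule gives
$$X_t=y+\sum_{1\le|I|\le n}f_I(y)S_t^I+\sum_{|I|=n}Z_t^{I,n},\tag{3.2}$$
where $Z^{I,0}=f_I(X)-f_I(y)$ and $Z^{I,j}=\int_0^\cdot Z^{I,j-1}\circ dW^{i_j}$.

We first bound the remainder. The process $Y=(X-y)/M$ has Itô coefficients bounded by $C(1+|Y|)$. Hence $\|Y_t\|_{L^r}\le C_r\sqrt t$ for $t\le1$. By (3.1), for $|I|=n$,
$$\|Z_t^{I,0}\|_{L^r}\le C_rM^n\sqrt t,\qquad\|(g_if_I)(X_t)\|_{L^r}\le C_rM^n.$$
The Itô correction in $dZ^{I,1}$ is $\frac12(g_{i_1}f_I)(X)\,dt$. For $j\ge2$, the correction in $dZ^{I,j}$ is $\frac12\mathbf 1_{\{i_j=i_{j-1}\}}Z^{I,j-2}dt$. Induction with the Burkholder–Davis–Gundy inequality yields
$$\|Z_t^{I,j}\|_{L^r}\le C_rM^nt^{(j+1)/2}.$$

Write $y'$ as the time-one endpoint of a control $hu$ with $|u|\le1$. Its trajectory stays within $CMh$ of $y$. The deterministic version of (3.2) gives
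$$y'=y+\sum_{1\le|I|\le n}f_I(y)h^{|I|}S^I(u)+O(M^nh^{n+1}),$$
where $S^I(u)$ are the iterated integrals of $u$. By Markov's inequality, the two remainders differ by at most $KM^nh^{n+1}$ outside an event of probability at most $C_rK^{-r}$.

Next we match the main terms. The vector $(h^{-|I|}S^I_{h^2})_{|I|\le n}$ has the time-one law of Brownian motion on the free nilpotent group of rank $m$ and step $n$. This law has a continuous positive density with respect to Haar measure [18]. The vectors $(S^I(u))_{|I|\le n}$ range over a compact subset of that group. If $\nu$ is its dimension, the two vectors are therefore within $c'\theta$ of each other with probability at least $c\theta^\nu$. For small fixed $c'$, (3.1) and $Mh\le1$ show that the main terms then differ by at most $Mh\theta$.

Finally, $|\operatorname{div}g_i|\le C$ and $|g_i(\operatorname{div}g_i)|\le C\|g\|$, since $N\ge2$. Thus
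$$\|\log J_{h^2}\|_{L^r}\le C_r(h+Mh^2)\le2C_rh.$$
Another application of Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.1.* Choose an integer $2\le n\le N$ and numbers $\sigma'>\sigma$, $L'>L$ and $0<\kappa\le\sigma'$ such that
$$a':=\sigma'+\frac{L'+2\kappa}{n}<a.$$
Choose $R_0$ so that, whenever $q(x)\ge R_0$ and $|x'-x|\le2$,
$$\max_{|u|=1}\Big\|\sum_iu_iDg_i(x')\Big\|\le L',\qquad1+\|g(x')\|\le e^{\sigma'q(x)}.\tag{3.3}$$
Let $\bar R\ge R_0+1$ be a large constant, and let $\mathcal K$ be the closed Euclidean $1$-neighborhood of $\{q\le\bar R\}$.

Fix $t\le T$ and a point $y$ with $R:=\lceil q(y)\rceil>\bar R$. We will lead the diffusion from $y$ to $\mathcal K$. Put
$$k=\lceil Re^{a'R}+3R^2/t\rceil,\qquad h=R/k,\qquad\tau(y)=kh^2\le t/3.$$
On a minimizing curve from $y$ to $x_0$, take equally spaced points $y=y_0,\dots,y_k$ with $q(y_k)=R_0$. Each arc between consecutive points has length at most $h$. Set
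$$M=e^{\sigma'R},\qquad K=e^{\kappa R},\qquad\theta=e^{-(\sigma'+L'+\kappa)R}.$$
Since $h\le e^{-a'R}$, we have $Mh\le1$, $Kh\le1$ and
$$M\theta+K(Mh)^n\le2e^{-(L'+\kappa)R}.$$
Fix $r\ge2$ with $r\kappa>\nu(\sigma'+L'+\kappa)$. If $\bar R$ is large, the lower bound in Lemma 3.3 is at least $e^{-C_1R}$, with $C_1$ independent of $y$ and $t$.

Define the tolerances $e_j=2jh\,e^{L'jh-(L'+\kappa)R}$. For $j<k$ and large $\bar R$, they satisfy
$$e^{L'h}e_j+2he^{-(L'+\kappa)R}\le e_{j+1}\le2Re^{-\kappa R}\le1.$$
Suppose $|z-y_j|\le e_j$. Starting at $z$, apply the control that leads from $y_j$ to $y_{j+1}$. By (3.3) and Grönwall's inequality, its endpoint $z'$ satisfies $|z'-y_{j+1}|\le e^{L'h}e_j$. Lemma 3.3, applied to $z$ and $z'$, gives
$$\mathbb P_z\big(|X_{h^2}-y_{j+1}|\le e_{j+1},\ J_{h^2}\ge e^{-1}\big)\ge e^{-C_1R}.$$
The Markov property now yields
$$\mathbb P_y\big(X_{\tau(y)}\in\mathcal K,\ J_{\tau(y)}\ge e^{-k}\big)\ge e^{-C_1Rk},\qquad Rk\le C\Big(e^{aq(y)}+\frac{1+q(y)^3}{t}\Big).\tag{3.4}$$

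For the remaining points, which lie in $\mathcal K$, put $\tau=0$. By the Chapman–Kolmogorov equation,
$$p_t(x,y)\ge\mathbb P_x(X_{\tau(x)}\in\mathcal K)\cdot\min_{\mathcal K\times\mathcal K}p_{t-\tau(x)-\tau(y)}\cdot\int_{\mathcal K}p_{\tau(y)}(z,y)\,dz,$$
where the last factor is read as $1$ if $\tau(y)=0$. Bound the first factor by (3.4), the second by (2.2), and the third by Lemma 3.2 and (3.4). Since $\tau$ takes countably many values, this proves the estimate for almost every $y$. Continuity of $p_t$ and $q$ extends it to every $y$. ∎

## 4. From Exponential Moments to Optimal Transport

We recall two constructions from [1]. The Sinkhorn iteration, started here at $\varphi_f^0=1$, is
$$\varphi_0^k(x)=\frac{\rho_0(x)}{\int p_\epsilon(x,y)\varphi_f^k(y)\,dy},\qquad\varphi_f^{k+1}(y)=\frac{\rho_f(y)}{\int p_\epsilon(x,y)\varphi_0^k(x)\,dx}.$$
It produces the measures $\gamma^k=\varphi_0^k(x)\varphi_f^k(y)p_\epsilon(x,y)\,dx\,dy$.

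The Benamou–Brenier problem minimizes $\mathcal J(\boldsymbol\mu,\mathbf m)=\frac12\int|d\mathbf m/d\boldsymbol\mu|^2d\boldsymbol\mu$ over space-time measures satisfying $\partial_t\boldsymbol\mu+\nabla\cdot(g\mathbf m)=0$ with endpoint traces $\mu_0,\mu_f$. To the bridge in (F3) we associate the pair
$$\boldsymbol\mu_\epsilon(B)=\mathbb E\int_0^1\mathbf 1_B(t,X_t)\,dt,\qquad\mathbf m_\epsilon(B)=\mathbb E\int_0^1u_t\mathbf 1_B(t,X_t)\,dt.$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Suppose that $\int\rho_f\log^+\rho_f<\infty$ and $\int e^{aq}\,d(\mu_0+\mu_f)<\infty$ for some $a>a_*$.*

1. *For every $\epsilon>0$ we have $V_\epsilon<\infty$. The bridge exists, is unique, and has the product form in (F2).*
2. *$V_\epsilon\to V_0$ as $\epsilon\to0$. The families $\gamma_\epsilon$ and $(\boldsymbol\mu_\epsilon,\mathbf m_\epsilon)$, $\epsilon\le1$, are weakly precompact. Their limit points as $\epsilon\to0$ solve (1.1) and the Benamou–Brenier problem, respectively.*
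3. *For fixed $\epsilon$, $\gamma^k\to\gamma_\epsilon$ in total variation.*

*Proof.* (1) Put $c_\epsilon=-\epsilon\log p_\epsilon$ and $c=\frac12d_{\rm SR}^2$. Theorem 3.1 gives $c_\epsilon^+\le C(e^{aq(x)}+e^{aq(y)})$, uniformly for $\epsilon\le T$. For every coupling $\gamma$,
$$V_\epsilon\le\epsilon D_{\rm KL}(\gamma\|\mu_0\otimes\mu_f)+\epsilon\int\rho_f\log^+\rho_f+\int c_\epsilon^+\,d\gamma.\tag{4.1}$$
Taking $\gamma=\mu_0\otimes\mu_f$ shows that $\sup_{\epsilon\le T}V_\epsilon<\infty$. Now apply (F2).

(2) By (F1) and dominated convergence in (4.1), $\limsup V_\epsilon\le\int c\,d\gamma$ whenever $D_{\rm KL}(\gamma\|\mu_0\otimes\mu_f)<\infty$. For an arbitrary coupling $\gamma$ and a finite partition $\{E_i\}$, use the block approximation of [6],
$$\gamma'=\sum_{i,j}\frac{\gamma(E_i\times E_j)}{\mu_0(E_i)\mu_f(E_j)}\,\mu_0|_{E_i}\otimes\mu_f|_{E_j},$$
omitting null blocks. This coupling has finite entropy. As the partitions become fine on larger compact sets, $\gamma'\to\gamma$ weakly. The costs also converge, since $c\le q(x)^2+q(y)^2$ and the marginals are fixed. Hence $\limsup V_\epsilon\le V_0$.

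The set of couplings is weakly compact. Suppose $\gamma_\epsilon\to\gamma$ along a sequence $\epsilon\to0$. For continuous compactly supported $F$ with $0\le F\le c$, the entropy inequality gives
$$V_\epsilon\ge\int F\,d\gamma_\epsilon-\epsilon\log\int e^{F/\epsilon}dr_\epsilon.$$
By (F1), the last integral is at most $1+Ce^{o(1)/\epsilon}$. Let $\epsilon\to0$ and then $F\uparrow c$. We obtain $\liminf V_\epsilon\ge\int c\,d\gamma\ge V_0$ along the sequence. Thus $V_\epsilon\to V_0$, and $\gamma$ is optimal.

For the space-time pairs, Jensen's inequality gives $\mathcal J(\boldsymbol\mu_\epsilon,\mathbf m_\epsilon)\le V_\epsilon$. If $\psi=\log(1+|x|^2)$, then $g_i\psi$ and $g_i^2\psi$ are bounded. Itô's formula and (2.1) therefore bound $\mathbb E\psi(X_t)$ uniformly for $t,\epsilon\le1$. So $\boldsymbol\mu_\epsilon$ is tight. The measures $\mathbf m_\epsilon$ are bounded and tight because $|\mathbf m_\epsilon|(B)^2\le2V_\epsilon\boldsymbol\mu_\epsilon(B)$.

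Itô's formula for compactly supported test functions shows that every limit satisfies the continuity equation with the required traces. Lower semicontinuity gives $\mathcal J\le V_0$ at the limit. On the other hand, the superposition principle gives $\mathcal J\ge V_0$ for every admissible pair. This is the last step in the proof of [1, Theorem 4.1], and it uses only the linear growth of $g$.

(3) Let $\rho^k$ be the second marginal density of $\gamma^k$. The usual estimate for alternating entropy projections [16, §6] gives
$$\sum_kD_{\rm KL}(\mu_f\|\rho^kdy)\le D_{\rm KL}(\gamma_\epsilon\|r_\epsilon)<\infty.$$
Hence $\rho^k\to\rho_f$ in $L^1$, and $(\gamma^k)$ is tight. Choose a ball $B$ with $\gamma^k(B\times B)\ge\frac12$ for all $k$. Rescale the two factors so that $\int_B\varphi_0^k=1$. Then $\int_B\varphi_f^k$ is bounded below. Positivity of $p_\epsilon$ gives $\varphi_0^k\le C\rho_0$ and $\varphi_f^k\le C\rho^k$ on each compact set.

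Every subsequence thus has a further subsequence along which $\rho^k\to\rho_f$ almost everywhere and the factors converge weakly in $L^1_{\rm loc}$ to some $\varphi_0,\varphi_f$. By tightness, $\varphi_0(x)\varphi_f(y)p_\epsilon(x,y)\,dx\,dy$ is a coupling. It equals $\gamma_\epsilon$ by (F2).

Exhaustion by compact sets gives $\liminf_k\int p_\epsilon(x,y)\varphi_f^k(y)\,dy\ge\int p_\epsilon(x,y)\varphi_f(y)\,dy$. The marginal equations then give $\limsup\varphi_0^k\le\varphi_0$ almost everywhere, and likewise for $\varphi_f^k$. Together with local uniform integrability and weak convergence, this implies strong convergence of both factors in $L^1_{\rm loc}$. Tightness upgrades it to convergence of $\gamma^k$ in total variation. ∎

**Corollary 4.2.** *Under Assumptions 1 and 2, the conclusions of Theorem 4.1 hold if $\rho_0,\rho_f\le Ce^{-cq^\beta}$ for some $c>0$ and $\beta>1$.*

*Proof.* The densities are bounded. By (2.1), $|\{q\le R\}|\le Ce^{CR}$, so all exponential moments are finite. ∎

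## 5. Sharpness and Examples

**Theorem 5.1.** *Let $2\le N\le\infty$, $L>0$ and $0\le\sigma\le L$. Let $\Theta:[0,\infty)\to[1,\infty)$ be nondecreasing, and put $a_\Theta=\liminf_{r\to\infty}r^{-1}\log\Theta(r)$. Suppose that*
$$a_\Theta<\sigma+L/N,\qquad\text{or that}\qquad N=\infty\ \text{ and }\ a_\Theta\le\sigma.$$
*Then there are fields $g_1,g_2$ on $\mathbb R^3$ that satisfy Assumptions 1 and 2 with these values of $N,L,\sigma$, are bounded if $\sigma=0$, and have the following properties.*

1. *There is a smooth positive density $\rho_f$ with $\int\rho_f\log^+\rho_f<\infty$ and $\int\Theta(q)\,d\mu_f<\infty$ such that, for every compactly supported $\mu_0$,*
$$V_0<\infty\qquad\text{and}\qquad V_\epsilon=\infty\quad\text{for all }\epsilon>0.$$
2. *For every $t>0$,*
$$\limsup_{|\xi|\to\infty}\frac{\log^+\log^+\big(1/p_t(x_0,\xi)\big)}{q(\xi)}=\sigma+\frac LN.$$

In the construction, one coordinate can be raised appreciably only by circulating in very small regions of the plane. A control can perform many small loops there at bounded total length. The diffusion spends too little time in these regions to reproduce their effect, except with very small probability.

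Fix $\sigma\ge0$, $\Lambda>0$, $N$, and numbers $0<\lambda_k<\Lambda/\min(N,k)$. Write $\xi=(x,y,z)$, take the origin as base point, and define
$$b(x)=\sqrt{1+\sigma^2x^2},\qquad s=\int_0^x\frac{dx'}{b(x')},\qquad w=e^{\Lambda s}\sinh z.$$
Then $(s,y,w)$ are global coordinates and $b=\cosh(\sigma s)$. Given $12\le R_1<R_2<\cdots$, define $x_k$ by $s(x_k)=R_k$, and put
$$\ell_k=e^{-\lambda_kR_k},\qquad\delta_k=\frac{\ell_k}{b(x_k)},\qquad H_1=1,\qquad H_{k+1}=e^{\Lambda R_k}.$$
Thus $\frac12e^{(\sigma+\lambda_k)R_k}\le1/\delta_k\le e^{(\sigma+\lambda_k)R_k}$. We require
$$H_{k+1}\ge100\cdot2^kH_k\ell_k^{-\min(N,k)},\qquad R_k\ge2R_{k-1},\qquad H_k\delta_kR_k\le\tfrac12H_{k-1}\delta_{k-1}R_{k-1},\tag{5.1}$$
the last two conditions for $k\ge2$. Once $R_1,\dots,R_{k-1}$ are chosen, every sufficiently large $R_k$ satisfies (5.1).

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Set
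$$G_k=\exp\Big(-\frac{(x-x_k)^2+y^2}{\ell_k^2}\Big),\qquad A=\sum_kH_kG_k\,\chi\Big(\frac w{H_{k+1}}\Big),\qquad\alpha=\frac{Ae^{-\Lambda s}}{\cosh z}.$$
The fields, written in both coordinate systems, are
$$g_1=b\,\partial_x-\Lambda\tanh z\,\partial_z=\partial_s,\qquad g_2=b\,\partial_y+\alpha\,\partial_z=b\,\partial_y+A\,\partial_w.\tag{5.2}$$

**Lemma 5.2.** *The fields (5.2) satisfy Assumptions 1 and 2. Their constants in (1.4) are $\sigma$ and $L=\max(\sigma,\Lambda)$. They are bounded if $\sigma=0$.*

*Proof.* The $k$-th term of $\alpha$ is
$$\alpha_k=\frac{H_k}{H_{k+1}}G_k\,\Xi(s-R_k,z),\qquad\Xi(v,z)=\frac{e^{-\Lambda v}\chi(e^{\Lambda v}\sinh z)}{\cosh z}.$$
On the support of $\Xi$ we have $e^{\Lambda v}\cosh z\le1+e^{\Lambda v}$. Its derivatives of order $j$ are therefore at most $C_je^{(j+1)\Lambda|v|}/\cosh z$. Moreover, $|s-R_k|\le|x-x_k|$, and $s$ and $b$ have bounded derivatives of every positive order. The Gaussian absorbs the exponential factor, so
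$$|D^j\alpha_k|\le C_j\frac{H_k}{H_{k+1}}\,\ell_k^{-j}\,\frac{G_k^{1/4}}{\cosh z}.$$
The product $\ell_k^{-j}G_k^{1/4}$ is bounded where $|x-x_k|\ge1$. Hence every differentiated series converges locally uniformly, and $\alpha$ is smooth. For $j\le N$, the convergence is uniform by (5.1). Thus $D^j\alpha$ is bounded and tends to zero at infinity. This proves Assumption 1 and the last assertion.

For unit $u\in\mathbb R^2$ and any $v\in\mathbb R^3$, the Cauchy–Schwarz inequality gives
$$|(u_1Dg_1+u_2Dg_2)v|^2\le\sigma^2v_1^2+\Lambda^2v_3^2+|\nabla\alpha|^2|v|^2.$$
Also $\|g\|\le C\cosh(\sigma s)$ and $|s|\le q$. These inequalities bound the two constants in (1.4) from above. Both bounds are attained by $g_1$ along the $x$-axis, where $q=|s|$.

Finally, fix $(y,w)$. The series for $A$ converges locally uniformly for complex $x$, because $H_k\le e^{\Lambda R_k}$, $x_k\ge R_k$ and $\ell_k\le1$. So $A/b$ is real analytic in $s$. It is positive and tends to zero as $s\to-\infty$, so it is not constant. At each point, therefore, some bracket
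$$\operatorname{ad}_{g_1}^j(g_2/b)=\partial_s^j(A/b)\,\partial_w,\qquad j\ge1,$$
is nonzero. This proves Assumption 2. ∎

The sets that the diffusion has difficulty reaching are
$$U_k=\{R_k+2<s<R_k+3,\ \ |y|<b(x_k),\ \ 3H_k<w<4H_k\}.$$

**Lemma 5.3.** *For large $k$, we have $R_k\le q\le R_k+100$ on $U_k$, and $|U_k|\ge c\,e^{(2\sigma-\Lambda)R_k}$.*

*Proof.* The lower bound on $q$ follows from $q\ge s$. On the strip $R_k\le s\le R_k+3$,
$$\sum_{j\ne k}H_jG_j\le ke^{\Lambda R_k-R_k^2/4}+\sum_{j>k}e^{\Lambda R_j-R_j^2/16}=o(1).\tag{5.3}$$

Follow $g_1$ from the origin to $(s,y,w)=(R_k,0,0)$. Then traverse the boundary of $[x_k,x_k+2\ell_k]\times[0,\eta\ell_k]$ clockwise $\lceil15/\delta_k\rceil$ times, where $0\le\eta\le1$. Each loop has length at most $6\delta_k$, so the loops have total length at most $96$.

Along the horizontal lift, $dw=(A/b)\,dy$ and $0\le A\le2H_k$. Thus $|w|\le32H_k\le H_{k+1}/2$ throughout, and the $k$-th cutoff equals $1$. When $\eta=1$, each upward side gains at least $e^{-1}H_k\delta_k$. Each downward side loses at most $(e^{-4}+o(1))H_k\delta_k$. The net gain per loop exceeds $H_k\delta_k/3$, so the final value of $w$ is at least $5H_k$. When $\eta=0$, the final value is zero. By continuity in $\eta$, every point $(R_k,0,w)$ with $0\le w\le5H_k$ has $q\le R_k+96$.

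On $R_k+2\le s\le R_k+3$, (5.3) gives $A\le H_k$. From a point of $U_k$, following $\pm g_2$ for time at most $1$ therefore reaches $y=0$ with $2H_k\le w\le5H_k$. Following $-g_1$ for time at most $3$ then reaches $s=R_k$. This proves the upper bound on $q$.

For the volume, use $dx\,dy\,dz=b\,e^{-\Lambda s}(\cosh z)^{-1}ds\,dy\,dw$, together with $|\sinh z|\le1$ on $U_k$ and $H_k\ge1$. ∎

**Proposition 5.4.** *For each $T>0$ there is $c_T>0$ such that, for all large $k$,*
$$\mathbb P_\xi(X_t\in U_k)\le4\exp\Big(-c_T\frac{e^{(\sigma+\lambda_k)R_k}}{R_k}\Big)\qquad\text{if }t\le T\text{ and }q(\xi)\le R_k/2.$$

*Proof.* In the slab $H_k\le w\le3H_k$, the function $A$ does not depend on $w$. It equals
$$\bar A(x,y):=\sum_{j\ge k}H_jG_j.$$
Where $s\le R_k/2$, we have $\bar A\le\sum_{j\ge k}e^{\Lambda R_j-R_j^2/4}\le1/R_k$. A curve of length at most $R_k/2$ from the origin thus cannot cross $H_k\le w\le2H_k$. In particular, $w(\xi)\le2H_k$.

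To reach $U_k$, the diffusion must therefore cross $2H_k<w<3H_k$. While it is in that slab, $w$ has the same increments as
$$Y_t=\int_0^t\bar A\,dW^2+\frac12\int_0^tb\,\partial_y\bar A\,dr.$$
A crossing before time $T$ forces $\sup_{t\le T}|Y_t|\ge H_k/2$. We estimate the probability of this event.

The planar process is autonomous, with $ds=dW^1$ and $dy=\cosh(\sigma s)\,dW^2$. Given $W^1$, the variable $y_t$ is Gaussian with variance at least
$$t\cosh^2(\sigma s_t)\,e^{-2\sigma(|W_t^1|+\zeta)},\qquad\zeta=\sup_{r\le t}\big|W_r^1-\tfrac rtW_t^1\big|.$$
The variable $\zeta$ is independent of $W_t^1$, and its exponential moments are bounded for $t\le T$. From any starting point, the density of $(s_t,y_t)$ is therefore at most $C_T/(tb)$. In the coordinates $(x,y)$ it is at most $C_T/(tb^2)$.

Since $|(\log b)'|\le\sigma$, we have
$$\int\sqrt{G_j}\,b^{-2}\,dx\,dy\le C\delta_j^2,\qquad b|\partial_yG_j|\le C\delta_j^{-1}\sqrt{G_j}.$$
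For a function $F\ge0$ on the plane, let $[F]$ be the supremum of $\mathbb E\int_0^TF\,dt$ over all starting points. It follows that
$$\big[\sqrt{G_j}\big]\le\int_0^T\min(1,C_T\delta_j^2/t)\,dt\le C_T'\,\delta_j^2R_j.$$
Minkowski's inequality and the last condition in (5.1) now give
$$\big[b|\partial_y\bar A|\big]+\big[\bar A^2\big]^{1/2}\le C_T''\sum_{j\ge k}H_j\delta_jR_j\le2C_T''H_k\delta_kR_k.$$

Take $\vartheta=c/(H_k\delta_kR_k)$, with $c$ small depending on $T$, and put
$$F=\tfrac12\vartheta\,b|\partial_y\bar A|+\tfrac12\vartheta^2\bar A^2.$$
Then $[F]\le\frac12$. Khas'minskii's lemma [10] states that this implies $\mathbb E\exp\int_0^TF\,dt\le2$. Let $\mathcal E^\pm$ be the exponential supermartingales of $\pm\vartheta\int\bar A\,dW^2$. For $t\le T$,
$$\pm\vartheta Y_t\le\log\mathcal E_t^\pm+\int_0^TF\,dr.$$
The maximal inequality for $\mathcal E^\pm$ and Markov's inequality for $\exp\int_0^TF$ yield
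$$\mathbb P_\xi\Big(\sup_{t\le T}|Y_t|\ge H_k/2\Big)\le4e^{-\vartheta H_k/4}.$$
This is the claimed bound. ∎

We convert this estimate into a bound on the energy. For every event $E$,
$$D_{\rm KL}(\mathrm P\|\mathrm R^\epsilon)\ge\mathrm P(E)\log\frac1{\mathrm R^\epsilon(E)}-\log2.$$
Apply this to $E=\{q(X_0)\le R_k/2,\ X_1\in U_k\}$ and use Proposition 5.4 with $t=T=\epsilon$. For any marginals and all large $k$,
$$\frac{V_\epsilon}\epsilon\ge c_T\Big(\mu_f(U_k)-\mu_0(q>R_k/2)\Big)\frac{e^{(\sigma+\lambda_k)R_k}}{R_k}-3.\tag{5.4}$$

*Proof of Theorem 5.1.* Replacing $\Theta(r)$ by $\Theta(r)+r^2$ does not change $a_\Theta$, so assume $\Theta(r)\ge r^2$. Take $\Lambda=L$. The hypothesis allows us to choose
$$\max(0,a_\Theta-\sigma)<\lambda_k<\frac L{\min(N,k)},\qquad\lambda_k\to\frac LN.$$
Put $m_k=kR_ke^{-(\sigma+\lambda_k)R_k}$. Since $a_\Theta<\sigma+\lambda_k$, there are arbitrarily large $R_k$ for which
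$$m_k\Theta(R_k+100)\le2^{-k-1}.\tag{5.5}$$
Choose the $R_k$ successively to satisfy (5.1) and (5.5). By Lemma 5.2, the fields belong to the required class.

(1) For $k\ge k_0$, with $k_0$ large, take a smooth probability density $f_k\le2/|U_k|$ supported in $U_k$. Take also a bounded, smooth, positive probability density $f_0$ with $\int\Theta(q)f_0<\infty$. Define
$$\rho_f=\sum_{k\ge k_0}m_kf_k+\Big(1-\sum_{k\ge k_0}m_k\Big)f_0.$$
The sum is locally finite, so $\rho_f$ is smooth and positive. Lemma 5.3 and (5.5) give $\int\Theta(q)\,d\mu_f<\infty$. The same lemma gives $\log^+\rho_f\le C(1+q)$, so the entropy is finite.

If $\mu_0$ has compact support, both marginals have finite second moments in $q$, and $V_0<\infty$. However, (5.4) gives $V_\epsilon/\epsilon\ge c_Tk-3$ for all large $k$. Hence $V_\epsilon=\infty$.

(2) Theorem 3.1 gives the upper bound. By Proposition 5.4 and Lemma 5.3, some $\xi_k\in U_k$ satisfies
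$$\log\frac1{p_t(0,\xi_k)}\ge c_t\frac{e^{(\sigma+\lambda_k)R_k}}{R_k}-CR_k.$$
The first term equals $c_tk/m_k$, which is at least $c_tkR_k^2$ by (5.5). It therefore dominates the second. Since $q(\xi_k)=R_k+O(1)$ and $\lambda_k\to L/N$, the lower bound follows. ∎

**Example 5.5** (Corollary 4.2 fails for $\beta=1$). Take $N=\infty$, $\sigma=1$, $\Lambda=\frac14$, and any admissible $\lambda_k,R_k$. The $z$-components of the fields are bounded, and $|x|,|y|\le e^R$ on $\{q\le R\}$. Thus $|\{q\le R\}|\le CRe^{2R}$ for $R\ge1$. We may therefore define probability densities
$$\rho_0=Z_0^{-1}e^{-4q},\qquad\rho_f=Z_f^{-1}e^{-5q/2}.$$
They are continuous, positive and bounded, and $V_0<\infty$. By Lemma 5.3 and the volume bound,
$$\mu_f(U_k)\ge ce^{-3R_k/4},\qquad\mu_0(q>R_k/2)\le CR_ke^{-R_k}.$$
For large $k$, the right side of (5.4) is at least $c'e^{R_k/4}/R_k-3$. Hence $V_\epsilon=\infty$ for every $\epsilon>0$.

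**Example 5.6** (An elliptic version). Replace (5.2) by the three fields $\partial_s$, $b\,\partial_y$ and $A\,\partial_w$. They are linearly independent everywhere, because $A>0$. The estimates of Lemma 5.2 are unchanged. In Lemma 5.3, the loops are replaced by motion along the third field at $(x,y)=(x_k,0)$ for time at most $5$. In Proposition 5.4, one takes $Y=\int\bar A\,dW^3$. Theorem 5.1 and Example 5.5 therefore hold for this system too, so pointwise ellipticity does not improve the threshold.
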